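\documentclass{article}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newcommand{\FF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NP}{\text{\normalfont NP}}
\newcommand{\Prob}{\text{\normalfont Prob}}
\newcommand{\GF}{\text{\normalfont GF}}
\newcommand{\sat}{\text{\normalfont sat}}
\newcommand{\tr}{\text{\normalfont tr}}
\newcommand{\SATAA}[1]{\text{\normalfont $#1$-SATAA}}
\newcommand{\ep}{\epsilon}
\newcommand{\Step}[1]{\medskip\noindent{\bf #1}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A Dichotomy for Problems Parameterized Above Average over Arbitrary Finite Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\FF$ be any class of predicates, of unbounded arity, over a finite set $D$, closed under substitution of variables and constants. We consider \textsc{Max $r$-SAT} with these predicates in place of Boolean variables, for any $r>\log_2|D|$. Deciding whether some assignment beats the average by $k$ is fixed-parameter tractable if the probability that a random assignment satisfies a clause takes only finitely many values. Otherwise it is $\NP$-hard already for $k=1$. The first case occurs exactly when $D$ can be made into an abelian group over which every predicate is a function of boundedly many linear forms. In particular, \textsc{Max Lin} above average is fixed-parameter tractable over every finite abelian group.
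\end{abstract}

\section{Introduction}

A problem whose instances $I$ come with an integer parameter $k$ is \emph{fixed-parameter tractable} (FPT) if it can be solved in time $f(k)|I|^{O(1)}$ for a computable function $f$. Unless $\text{P}=\NP$, this is impossible for a problem that is $\NP$-hard for one fixed value of $k$.

Consider a list of weighted constraints on variables that range over a finite set $D$. Some assignment satisfies at least the average weight. If the constraints come in complementary pairs of equal weight, no assignment does better. Thus the average is a tight lower bound, and following Mahajan, Raman and Sikdar~\cite{MRS} one asks whether it can be beaten by $k$.

Gutin, Kim, Szeider and Yeo~\cite{GKSY} approached this question with moment inequalities and settled special cases of \textsc{Max Lin-2} and \textsc{Max $r$-SAT}. They also showed that these inequalities can fail when the constraints are long. Constraints of bounded arity are now known to be tractable~\cite{AGKSY,KW}, and the same holds for ordering constraints~\cite{MMZ}. For unbounded arity there are two contrasting results: \textsc{Max Lin-2} above average is FPT~\cite{Lin}, whereas \textsc{Max SAT} above average is $\NP$-hard for $k=2$~\cite{Sat}; see the survey~\cite{GY}. These results do not say what separates the two behaviors, or what happens over larger domains. We are not aware of an earlier fixed-parameter algorithm even for linear equations modulo~4.

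In this paper we treat all finite domains and all families of constraints together. We combine the two constraint satisfaction problems of~\cite{GKSY}: a clause has at most $r$ literals, but a literal may be a predicate of any arity from a fixed class $\FF$, such as a linear equation. For $r>\log_2|D|$, and for every $r$ when $|D|\le3$, we prove a complete dichotomy. The problem is FPT if the satisfaction probabilities of clauses form a finite set, and it is $\NP$-hard for $k=1$ otherwise. Although $D$ is given without any structure, the tractable case forces an abelian group on $D$ over which the problem is a system of linear equations.

Here is the idea. Suppose that integer combinations of constraints give nonzero nonnegative functions with exponentially small average. Multiplying a hard instance by such a function moves its average close to zero without making it easier. If there are no such functions, Ramsey theory shows that each predicate only counts values modulo a constant. An inequality for discriminants then shows that the counters must be exactly equidistributed, and this yields the group.

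In Section~\ref{secTools}, we state the known results that we use.

In Section~\ref{secLin}, we give a deterministic fixed-parameter algorithm for every finite abelian group (Theorem~\ref{thLin}). The idempotent theorem of harmonic analysis takes the place of the moment inequalities.

In Section~\ref{secGuards}, we prove the hardness lemmas. As a first application, we show that the problem for equations over a finite group is FPT if the group is abelian and $\NP$-hard for $k=1$ if it is not.

In Section~\ref{secDich}, we prove the dichotomy (Theorem~\ref{thMain}). We also show, for every domain, that infinitely many satisfaction probabilities of single predicates imply hardness already for $r=1$ (Theorem~\ref{thOne}).

In Section~\ref{secd}, we show that the condition $r>\log_2|D|$ cannot be relaxed to $r>\log_2|D|-2$, and we discuss what remains open.

\section{Analytic and Combinatorial Tools}\label{secTools}

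All expectations are over the uniform distribution. Let $G$ be a finite abelian group with character group $\widehat G$. Every $F:G\to\mathbb C$ equals $\sum_\gamma \widehat F(\gamma)\gamma$, where $\widehat F(\gamma)=\E(F\overline\gamma)$. For a subgroup $H$ of $\widehat G$, let $H^\perp$ be the common kernel of its members, and let $F^H=\sum_{\gamma\in H}\widehat F(\gamma)\gamma$. Then $F^H(x)$ is the average of $F$ on $x+H^\perp$. By the index of a coset we mean the index of its subgroup.

A multiset $\Omega$ of elements of $G$ is \emph{$\ep$-biased} if every nontrivial character has average at most $\ep$ in absolute value on $\Omega$. The absolute values of the Fourier coefficients of a coset indicator $1_U$ sum to 1. Hence
\begin{equation}\label{eqbias}
\bigl|\E_{x\in\Omega}F(x)1_U(x)-\E(F1_U)\bigr|\le \ep\sum_\gamma|\widehat F(\gamma)|.
\end{equation}
Azar, Motwani and Naor~\cite{AMN} proved the next lemma for cyclic $D$. The general case follows since $D$ is a quotient of a power of a cyclic group.

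\begin{lemma}\label{lemAMN}
For a fixed finite abelian group $D$, an $\ep$-biased multiset in $D^n$ can be constructed in time polynomial in $n$ and $1/\ep$.
\end{lemma}

The following is the quantitative idempotent theorem of Green and Sanders~\cite{GS}, applied to the group $\widehat G$.

\begin{lemma}\label{lemGS}
There is an absolute constant $C$ with the following property. If $\widehat F$ is integer-valued and $\E|F|\le M$, where $M\ge1$, then $\widehat F$ is a sum of at most $\exp(\exp(CM^4))$ functions $\pm1_{\chi H}$, where $\chi H$ is a coset in $\widehat G$.
\end{lemma}

Let $\Sigma$ be a finite alphabet and let $o\in\Sigma$. The \emph{trace} $\tr(w)$ of a word $w$ is the list of its distinct letters other than $o$, in order of first occurrence.

\begin{lemma}\label{lemGR}
For all $c$ and $d\ge|\Sigma|$ there is $N$ such that every $c$-coloring of $\Sigma^N$ admits disjoint nonempty sets $I_1,\dots,I_d$ of positions with the following property. The color of the word that has $y_j$ on $I_j$ for each $j$, and $o$ elsewhere, depends only on $\tr(y_1\cdots y_d)$.
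\end{lemma}

This is the Graham--Rothschild theorem~\cite{GR} for the one-letter alphabet $\{o\}$, applied successively for $j=1,\dots,|\Sigma|-1$. Here a $j$-parameter word is colored by the table of colors obtained by substituting $j$ letters for its parameters. We also use Ramsey's theorem for hypergraphs and the sunflower lemma~\cite{ER}.

\section{Max Lin over Abelian Groups}\label{secLin}

Let $D$ be a finite set with $q=|D|\ge2$. A \emph{language} over $D$ is a class $\FF$ of functions $D^n\to\{0,1\}$, where $n$ is arbitrary, that is closed under substituting variables or elements of $D$ for the arguments. So arguments may be permuted, identified or fixed, and dummy variables may be added. The members of $\FF$ are \emph{atoms}. A \emph{literal} is an atom or its negation, and an \emph{$r$-clause} is a disjunction of at most $r$ literals. For fixed $\FF$ and $r$ we study the following problem.

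\begin{quote}
\textsc{Max $r$-SAT over $\FF$ Above Average} ($\SATAA{r}(\FF)$)\nopagebreak

\emph{Instance:} A list of $m$ $r$-clauses in $n$ variables, each with a positive integral weight, and a positive integer $k$. Atoms are given by Boolean circuits and are promised to lie in $\FF$.\nopagebreak

\emph{Parameter:} The integer $k$.\nopagebreak

\emph{Question:} Is there $x\in D^n$ with $\sat(x)\ge\E(\sat)+k$, where $\sat(x)$ is the total weight of the clauses satisfied by $x$?
\end{quote}

We call $\FF$ \emph{affine} if there are an abelian group structure on $D$ and a constant $s$ such that every atom on $D^n$ is a function of at most $s$ characters of $D^n$. If $D$ has exponent $t$, a character amounts to a linear form $D^n\to\ZZ_t$. Languages of bounded arity are affine, and so is the language of all linear equations over an abelian group.

To solve the problem for affine languages, we show that a function that is negative somewhere has a negative average on a large coset. In the next two lemmas, $G$ is a finite abelian group of exponent dividing $t$, and $\zeta=e^{2\pi i/t}$.

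\begin{lemma}\label{lemCluster}
Let $F=\sum_{j=1}^L \ep_j[G:V_j]\chi_j1_{V_j}$ be real-valued, where $\ep_j^{2t}=1$, the $\chi_j$ are characters and the $V_j$ are subgroups of $G$. If $F$ takes a negative value, then $F$ is negative on a whole coset of index at most $K_0\max|F|$, where $K_0$ is a computable function of $L$ and $t$.
\end{lemma}

\begin{proof}
Put $\delta(V,V')=[V:V\cap V'][V':V\cap V']$. Then $\delta(V,V'')\le\delta(V,V')\delta(V',V'')$. For an integer $T\ge1$, let $Q=(tT)^L$. Consider all sums of at most $L$ numbers $\omega/a$ with $\omega^{2t}=1$ and $a\in\{1,\dots,Q\}$. Let $\eta>0$ be the least nonzero absolute value of the real part of such a sum, and put
\[
T'=\max\{T^2,\lceil 2QL^3/\eta\rceil\}.
\]
Iterate $T\mapsto T'$, starting from 1. Within $L^2+1$ steps we find $T$ such that no $\delta(V_i,V_j)$ lies in $(T,T']$. Then $\delta(V_i,V_j)\le T$ is an equivalence relation on $\{1,\dots,L\}$.

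Since $F$ is negative at some point $x$, there is an equivalence class $\mathcal C$ whose terms have a sum $F_{\mathcal C}$ with $\mathrm{Re}\,F_{\mathcal C}(x)<0$. Let $U=\bigcap_{j\in\mathcal C}(V_j\cap\ker\chi_j)$ and $h=[G:U]$. The function $F_{\mathcal C}$ is constant on $x+U$, and $[V_j:U]\le Q$ for $j\in\mathcal C$. Hence $\mathrm{Re}\,F_{\mathcal C}\le-\eta h$ on $x+U$. The indices $j\notin\mathcal C$ are of two kinds.

\Step{Case 1:} $[U:U\cap V_j]>L$. Such a $V_j$ contains less than a $1/L$ fraction of $x+U$. So some $x'\in x+U$ lies in none of these subgroups. For each of them, choose a character that is trivial on $V_j$ but not at $x'$. Let $U'$ be the intersection of $U$ with the kernels of these characters. Then $[U:U']\le t^L$, and all terms of this kind vanish on $x'+U'$.

\Step{Case 2:} $[U:U\cap V_j]\le L$. For $i\in\mathcal C$ we have
\[
T'<\delta(V_i,V_j)\le Q\,\delta(U,V_j)\le QL^2|V_j|/|U|.
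\]
Thus $[G:V_j]<hQL^2/T'\le\eta h/(2L)$.

\medskip
Therefore $F\le-\eta h/2$ on $x'+U'$. This gives $h\le2\max|F|/\eta$, and $x'+U'$ has index at most $t^Lh$.
\end{proof}

\begin{lemma}\label{lemWitness}
Let $F:G\to\ZZ$ have all Fourier coefficients in $\ZZ[\zeta]$, and let $0\le\E(F)\le\kappa$ for a positive integer $\kappa$. If $F$ takes a negative value, then $F$ has average at most $-1$ on a coset of index at most $K\max|F|$, where $K\ge1$ is a computable function of $\kappa$ and $t$.
\end{lemma}

\begin{proof}
The values of every $F^H$ are rational algebraic integers, so they are integers. Choose a minimal subgroup $H$ of $\widehat G$ for which $F^H$ takes a negative value. If $H$ is cyclic, then $H^\perp$ has index at most $t$ and we are done.

Otherwise $H$ has a quotient $\ZZ_p^2$ for a prime $p\le t$. Let $H_*$ be the kernel, and let $H_0,\dots,H_p$ be the preimages of the subgroups of order $p$. Then
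\[
F^H=\sum_{j=0}^pF^{H_j}-pF^{H_*}.
\]
By minimality, $F^{H_0},\dots,F^{H_p}$ and $F^{H_*}$ are nonnegative. Each has mean $\E(F)$, so $\E|F^H|\le(2t+1)\kappa$.

Write $\widehat{F^H}=\sum_j\zeta^jg_j$ in the power basis of $\ZZ[\zeta]$, with integer-valued $g_j$. Each $g_j$ is a linear combination of the Galois conjugates of $\widehat{F^H}$, with coefficients depending only on $t$. Since $F^H$ is rational, the conjugate under $\zeta\mapsto\zeta^a$ is the Fourier transform of $x\mapsto F^H(a^{-1}x)$. This function has the same mean absolute value as $F^H$. Hence Lemma~\ref{lemGS} applies to each $g_j$, with $M$ bounded in terms of $\kappa$ and $t$.

The function with Fourier transform $1_{\chi H'}$ is $[G:V]\chi1_V$, where $V=H'^\perp$. So $F^H$ has the form required in Lemma~\ref{lemCluster}, with $L$ bounded in terms of $\kappa$ and $t$. Thus $F^H\le-1$ on a coset $x+U$ of index at most $K_0\max|F|$. The same inequality holds on $x+U+H^\perp$, and there $F$ and $F^H$ have equal averages.
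\end{proof}

\begin{theorem}\label{thLin}
If $\FF$ is affine, then $\SATAA{r}(\FF)$ is fixed-parameter tractable for every $r$. The algorithm is deterministic and finds a solution if there is one.
\end{theorem}

\begin{proof}
Let $t$ be the exponent of the group $D$, and let $P=t^{rs}$. A clause is constant on the cosets of a subgroup of $D^n$ whose index divides $P$. So it has at most $P$ nonzero Fourier coefficients, all in $P^{-1}\ZZ[\zeta]$ and of absolute value at most 1. Its mean is a multiple of $1/P$. By (\ref{eqbias}), we obtain this mean exactly by averaging over a $1/(3P^2)$-biased multiset and rounding. Hence we can compute $\theta=\lceil\E(\sat)+k\rceil$.

Let $F=P(\theta-1-\sat)$, $\kappa=Pk$ and $m'=Pm+1$. The solutions are the points where $F<0$. The function $F$ has at most $m'$ nonzero Fourier coefficients, all in $\ZZ[\zeta]$, and $0\le\E(F)\le\kappa$. With $K$ from Lemma~\ref{lemWitness}, the algorithm evaluates $F$ on an $\ep$-biased multiset $\Omega$, where
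\[
\ep=1/(5tK\kappa^2m'^2).
\]
By Lemma~\ref{lemAMN}, this takes fixed-parameter time.

Suppose that a solution exists, and let $\Lambda=\max|\widehat F(\gamma)|$. By (\ref{eqbias}), $\Omega$ contains a solution provided that some coset $U$ satisfies $\E(F1_U)<-\ep m'\Lambda$.

If $\Lambda\le2\kappa$, then $\max|F|\le2\kappa m'$. Lemma~\ref{lemWitness} gives a coset with $\E(F1_U)\le-1/(2K\kappa m')$, which is enough.

If $\Lambda>2\kappa$, let $H$ be generated by a character attaining $\Lambda$. Then $\E|F^H|\ge\Lambda$ and $\E(F^H)\le\Lambda/2$, so the negative part of $F^H$ has mean at least $\Lambda/4$. One of the at most $t$ cosets $U$ of $H^\perp$ satisfies $\E(F1_U)\le-\Lambda/(4t)$, which is again enough.
\end{proof}

\noindent{\bf Remark 1.} The algorithm of~\cite{Lin} for $\GF(2)$ repeatedly imposes an equation satisfied by a solution, and each step raises the average. This fails over $\ZZ_4$. Consider $4^n1_{\{x=0\}}-c2^n1_{\{2x=0\}}$ on $\ZZ_4^n$, where $c$ is a positive integer and $2^n>c$. Its Fourier coefficients are integers, its average is $1-c$, and its maximum is at 0. If $2^j<c$, then no $j$ homogeneous equations raise the average.

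\section{Hard Languages}\label{secGuards}

A \emph{block} is a tuple of $b$ variables, viewed as one variable over the alphabet $\Sigma=D^b$. Call $\xi:\Sigma\to\mathbb C$ \emph{$r$-repeatable} if there are a positive integer $C$ and a root of unity $\zeta$ with the following property. For every $d\ge1$, we can write
\[
C\,\xi(X_1)\cdots\xi(X_d)
\]
in time $2^{O(d)}$ as a sum of terms $\pm\zeta^jc$, where each $c$ is a conjunction of at most $r$ atoms. Three observations will be useful.
\begin{itemize}
\item Any nonzero $C\in\ZZ[\zeta]$ will do, since it divides its norm.
\item If $\xi$ is integer-valued, we may take $\zeta=1$. Indeed, expand the coefficients in the power basis of $\ZZ[\zeta]$ and keep the coordinate of~1.
\item Positive powers of an $r$-repeatable function are $r$-repeatable, by identifying blocks. A pointwise product of $r$ functions that are 1-repeatable is $r$-repeatable.
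\end{itemize}

An \emph{$r$-guard} is an $r$-repeatable function $N1_B$ of mean less than 1, where $N$ is a positive integer and $\emptyset\ne B\subseteq\Sigma$. The following reduction is modeled on the one for \textsc{Max SAT} in~\cite{Sat}.

\begin{lemma}\label{lemHard}
If $\FF$ has an $r$-guard, then $\SATAA{r}(\FF)$ is $\NP$-hard for $k=1$, even with polynomially bounded weights.
\end{lemma}

\begin{proof}
Let $N1_B$ be a guard with mean $\beta<1$. Note that $B\ne\Sigma$. Given a 3-CNF formula with $M\ge1$ clauses, represent its $j$th variable by $1_B(Y_j)$, where $Y_j$ is a block. The number $v(Y)$ of falsified clauses is a signed sum of at most $8M$ monomials of degree at most 3 in the $1_B(Y_j)$. Put
\[
F=2CN^{d+3}\,(1-v(Y))\prod_{i=1}^d1_B(X_i).
\]
Then $|\E(F)|\le2CN^3M\beta^d$, which is less than 1 for some $d=O(\log M)$. If the formula is satisfiable, then $\max F\ge2$, and otherwise $F\le0$. So the formula is satisfiable if and only if $\max F\ge\E(F)+1$.

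In polynomial time we can write $F$ as a sum of terms $\pm c$, where $c$ is a conjunction of $j\le r$ atoms. Now $1-c$ is a clause, and the other $2^j-1$ clauses on the same atoms sum to $c+2^j-2$. Hence $F$ differs by a constant from the function $\sat$ of an instance.
\end{proof}

The next lemma shows that any bias at all in a repeatable function of finite order produces a guard.

\begin{lemma}\label{lemBias}
Let $\xi$ be $r$-repeatable and nonconstant, with $\xi^t=1$ for some $t\ge1$. If $\E(\xi)\ne0$, then $\FF$ has an $r$-guard.
\end{lemma}

\begin{proof}
Let $S$ be the set of values of $\xi$, let $s=|S|\ge2$, and let $p_\lambda=\Prob(\xi=\lambda)$. Take a separate block $X_{a,\lambda}$ for each unit $a$ modulo $t$ and each $\lambda\in S$. Define
\[
\gamma=\prod_{a}\prod_{\lambda\in S}\ \prod_{\mu\in S\setminus\{\lambda\}}\bigl(\xi(X_{a,\lambda})^a-\mu^a\bigr).
\]
A product of $d$ copies of $\gamma$ expands into $2^{O(d)}$ monomials in values of $\xi$. Their coefficients are roots of unity, and we may take all exponents in $\{1,\dots,t\}$. Each monomial arises from a product of $O(d)$ copies of $\xi$ by identifying blocks. Hence $\gamma$ is $r$-repeatable.

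The function $\gamma$ vanishes outside the set $B$ on which $\xi(X_{a,\lambda})=\lambda$ for all $a$ and $\lambda$. On $B$ it equals $\prod_a\Delta_a$, where $\Delta_a=\prod_{\lambda\ne\mu}(\lambda^a-\mu^a)$. This product is the norm of $\Delta_1$, so it equals $\pm N$ for a positive integer $N$. Therefore
\[
\E(N1_B)=\prod_a\Bigl(|\Delta_a|\prod_{\lambda\in S}p_\lambda\Bigr).
\]
The number $|\Delta_a|$ is the squared absolute value of the Vandermonde determinant $\det(\lambda^{aj})_{\lambda\in S,\,0\le j<s}$. Hadamard's inequality gives $|\Delta_a|\le s^s$, and the inequality of arithmetic and geometric means gives $\prod_\lambda p_\lambda\le s^{-s}$.

Suppose that both are equalities for $a=1$. Then the columns $j=0$ and $j=1$ are orthogonal, and all $p_\lambda$ are equal. This gives $\E(\xi)=0$, contrary to assumption. Thus $\E(N1_B)<1$.
\end{proof}

\begin{lemma}\label{lemBox}
Let $Z$ be a finite abelian group, written multiplicatively, and let $\psi:\Sigma\to Z$ and $\theta:Z\to\{0,1\}$. Suppose that $\theta(z\psi(X_1)\cdots\psi(X_d))$ is an atom for every $z\in Z$ and every $d$.
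\begin{enumerate}
\item[(1)] If $\widehat\theta(\chi)\ne0$, then $\chi\circ\psi$ is 1-repeatable.
\item[(2)] Suppose also that $\theta(z_0)\ne\theta(1)$ for some value $z_0$ of $\psi$, and that there is a $Z$-valued function $c$ of two blocks with
\begin{equation}\label{eqbox}
\psi(U,U',V,V')=c(U,V)\,c(U',V)^{-1}c(U,V')^{-1}c(U',V').
\end{equation}
Then $\FF$ has a 1-guard.
\end{enumerate}
\end{lemma}

\begin{proof}
The given atoms have explicit circuits of size $O(d)$. So (1) follows from the identity $\sum_z\overline{\chi(z)}\,\theta(zw)=|Z|\widehat\theta(\chi)\chi(w)$.

For (2), some character $\chi$ has $\widehat\theta(\chi)\ne0$ and $\chi(z_0)\ne1$. The function $\xi=\chi\circ\psi$ equals 1 when $U=U'$, so it is nonconstant. Moreover,
\[
\E(\xi)=\E_{U,U'}\bigl|\E_V\,\chi(c(U,V))\overline{\chi(c(U',V))}\bigr|^2\ge\Prob(U=U')>0.
\]
Now apply (1) and Lemma~\ref{lemBias}.
\end{proof}

Goldmann and Russell~\cite{GoRu} showed that solvability of systems of equations over a finite group is in P for abelian groups and $\NP$-complete for all others. The same division holds above the average.

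\begin{proposition}
Let $G$ be a finite group, and consider weighted equations $w=1$, where $w$ is an explicit word in variables and constants. Beating the average by $k$ is FPT if $G$ is abelian, and is $\NP$-hard for $k=1$ otherwise.
\end{proposition}

\begin{proof}
The abelian case is Theorem~\ref{thLin}. Let $G$ be nonabelian. The indicators of a negated equation and of an equation modulo a normal subgroup are sums of indicators of equations. So we may use negations, and we may assume that all proper quotients of $G$ are abelian. Then the derived subgroup $G'$ is a minimal normal subgroup.

We seek a word $c(U,V)$, not identically 1, that has values in an abelian subgroup $Z$ and satisfies $c(1,V)=c(U,1)=1$. If $G'$ is abelian, take the commutator. Otherwise $G'$ has a nonabelian simple direct factor $S$. For $1\ne g\in S$, the word $[[x,y],g]$ has values in $S$. It equals 1 at $x=y=1$ and takes some value $g_0\ne1$. Every map $S^2\to S$ is given by a word with constants~\cite{MR}. We obtain $c$ by applying, to two copies of $[[x,y],g]$, the map that sends $(g_0,g_0)$ to $g_0$ and all other pairs to 1.

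Now apply Lemmas~\ref{lemBox}(2) and~\ref{lemHard} with $\theta=1_{\{1\}}$. The words involved have length $O(d)$.
\end{proof}

\section{Max $r$-SAT over an Arbitrary Language}\label{secDich}

\begin{theorem}\label{thMain}
Let $\FF$ be a language over $D$. Suppose that $r>\log_2|D|$, or that $|D|\le3$ and $r\ge1$. Then exactly one of the following holds.
\begin{enumerate}
\item[(1)] $\FF$ is affine, the satisfaction probabilities of $r$-clauses form a finite set, and $\SATAA{r}(\FF)$ is fixed-parameter tractable.
\item[(2)] $\FF$ is not affine, these probabilities form an infinite set, and $\SATAA{r}(\FF)$ is $\NP$-hard for $k=1$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thOne}
Let $\FF$ be a language over any finite domain. If the satisfaction probabilities of its atoms form an infinite set, then $\SATAA{1}(\FF)$ is $\NP$-hard for $k=1$.
\end{theorem}

No computability assumption on $\FF$ is needed. Each guard that we find is described by finitely many data, so the reductions are ordinary polynomial-time reductions.

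\emph{In Lemmas~\ref{lemLine}--\ref{lemFrequent} we assume that $\FF$ has no 1-guard.} Constants may depend on $\FF$. Fix an element $0\in D$, and write 0 also for the all-zero letter of $D^b$.

\begin{lemma}\label{lemLine}
For every $\Sigma=D^b$ and every $s$ there is $N=N(\Sigma,s)$ with the following property. For any $o\in\Sigma$ and any $s$ atoms on $\Sigma^N$, there is a nonempty set $I$ of positions such that each of these atoms is constant on the $|\Sigma|$ words that have a common letter on $I$ and $o$ elsewhere.
\end{lemma}

\begin{proof}
If the property holds for $N$ and $o$, it holds for all larger $N$, by fixing the extra positions to $o$. So suppose that for some $o$ it fails for every $N$. Color words by the values of $s$ offending atoms and apply Lemma~\ref{lemGR}. The atoms are not all constant on the resulting copy of $\Sigma^d$, since otherwise $I=I_1$ would work. Hence for every $d\ge|\Sigma|$, some nonconstant function of the trace is an atom on $\Sigma^d$.

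There are finitely many functions of the trace, and we may substitute $o$ for blocks. So there is one nonconstant $\varphi:\Sigma^*\to\{0,1\}$, depending only on the trace, whose restriction to every $\Sigma^d$ is an atom.

Among the words $\alpha$ for which $X\mapsto\varphi(\alpha X)$ is nonconstant on $\Sigma^*$, choose one for which the set $B$ consisting of its letters and $o$ is maximal. If all letters of $X$ lie in $B$, then $\varphi(\alpha X)=\varphi(\alpha)$. Otherwise, by maximality, $\varphi(\alpha X)=\varphi(\alpha\sigma)$, where $\sigma$ is the first letter of $X$ outside $B$. Hence some $\sigma\notin B$ has $\varphi(\alpha\sigma)\ne\varphi(\alpha)$, and for this letter
\[
\varphi(\alpha X_1\cdots X_d\,\sigma)-\varphi(\alpha X_1\cdots X_d)=\pm\prod_{i=1}^d1_B(X_i).
\]
Both atoms have explicit circuits of size $O(d)$. So $1_B$ is a 1-guard, a contradiction.
\end{proof}

\begin{lemma}\label{lemLocal}
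For every $\Sigma=D^b$ there is $\rho(\Sigma)$ such that any two distinct atoms on $\Sigma^n$ differ at a word with at most $\rho(\Sigma)$ nonzero letters.
\end{lemma}

\begin{proof}
Let $N=N(\Sigma,2)$. Take a word at which the atoms differ, with as few nonzero letters as possible. Suppose that a letter $o\ne0$ occurs in $N$ of its positions. Fix all other positions and apply Lemma~\ref{lemLine}. We can then replace $o$ by 0 on a nonempty set without changing either atom, a contradiction. So $\rho(\Sigma)=|\Sigma|N$ works.
\end{proof}

Call an assignment \emph{light} if it has at most $\rho(D)$ nonzero values. A partition of the variables of an atom $g$ into two parts presents $g$ as a matrix $g(x,y)$, whose rows and columns are again atoms. The next lemma is the main step. Its use of Ramsey's theorem to obtain a finite monoid is in the spirit of~\cite{BS}, and its use of iterated commutators is in the spirit of~\cite{BST}.

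\begin{lemma}\label{lemRows}
There is $R$ such that every such matrix has at most $R$ distinct rows.
\end{lemma}

\begin{proof}
Suppose not. We construct a 1-guard in three steps.

\Step{Step 1: a function on words.} By Lemma~\ref{lemLocal}, distinct columns differ in a light row, and distinct rows differ in a light column. A matrix with $j$ distinct light rows therefore has at most $2^j$ distinct columns, and so at most $2^{2^j}$ distinct rows. Thus the number of distinct light rows is unbounded.

Take a large set of distinct light rows and a light column $v_1$ that is not constant on it. Keep the rows with the majority value in $v_1$, let $u_1$ be one of the other rows, and repeat. We obtain arbitrarily long sequences of light assignments with
\[
g(u_i,v_i)\ne g(u_j,v_i)\qquad\text{for all } i<j.
\]
The supports of the assignments $(u_i,v_i)$ have size at most $2\rho(D)$. Pass to a long subsequence in which these supports form a sunflower and the assignments agree on its kernel. We may also assume that the values on every petal, with row variables listed first, form the same tuple $(u,v)\in\Sigma=D^{b_1}\times D^{b_2}$.

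Fix the common values on the kernel, treat the petals as blocks, and set all other variables to 0. By Ramsey's theorem, for any $d$ we can keep $d$ blocks, and set the others to 0, so that the value of the atom depends only on the subsequence of nonzero letters. There are finitely many choices for $(\Sigma,u,v)$, and finitely many functions on each $\Sigma^d$. By K\H{o}nig's lemma there is a function $\Phi:\Sigma^*\to\{0,1\}$ that ignores the letter 0, restricts to an atom on every $\Sigma^d$, and satisfies
\begin{equation}\label{eqnonsep}
\Phi\bigl((u,v)\bigr)\ne\Phi\bigl((0,v)(u,0)\bigr).
\end{equation}

\Step{Step 2: a finite group.} Call words $w,w'$ equivalent if $\Phi(\alpha w\beta)=\Phi(\alpha w'\beta)$ for all words $\alpha,\beta$. The classes $\overline w$ form a monoid $\Gamma$ with $\overline0=1$, and $\Phi$ is a function on $\Gamma$. For fixed $w$, the value $\Phi(\alpha w\beta)$ is an atom in the letters of $\alpha$ and $\beta$. By Lemma~\ref{lemLocal}, inequivalent words are therefore separated by a pair with $|\alpha|+|\beta|\le\rho(\Sigma)$. Hence $\Gamma$ is finite.

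Apply Lemma~\ref{lemLine}, with $o=0$, to the atoms $\Phi(\alpha X_1\cdots X_N\beta)$ for these finitely many pairs. We obtain $\overline X^{\,|I|}=1$ for every letter $X$. Thus $\Gamma$ is a group, and it is nontrivial by (\ref{eqnonsep}).

\Step{Step 3: a guard.} Let $c_1=\overline{X_1}$, and let $c_{j+1}$ be the commutator of $c_j$ and $\overline{X_{j+1}}$. Inverses in $\Gamma$ are positive powers, so $\Phi(\alpha c_j\beta)$ is an atom on $\Sigma^j$. It agrees with the constant atom $\Phi(\alpha\beta)$ whenever some $X_i=0$. By Lemma~\ref{lemLocal}, $c_j$ is identically 1 for $j>\rho(\Sigma)$. Take the largest $j$ for which $c_j$ is not identically 1. Its values commute with all letters, so they lie in the center $Z$ of $\Gamma$.

If $j\ge2$, let $c(U,V)=c_j$, where $U=(X_1,\dots,X_{j-1})$ and $V=X_j$. Then $c(U,0)=c(0,V)=1$. If $j=1$, then $\Gamma=Z$, and we let $c(U,V)$ be the class of the letter $(U,V)\in D^{b_1}\times D^{b_2}$.

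Define $\psi$ by (\ref{eqbox}). In both cases $\psi$ takes a value $z_0\ne1$ at a point with $U'=0$ and $V'=0$; for $j=1$ this follows from (\ref{eqnonsep}). Choose $\alpha,\beta$ separating $z_0$ from 1, and put $\theta(z)=\Phi(\alpha z\beta)$. Every function $\theta(z\psi(X_1)\cdots\psi(X_d))$ arises from $\Phi$ by substitution, so it is an atom. Lemma~\ref{lemBox}(2) now gives a 1-guard.
\end{proof}

Szegedy~\cite{Sze} related functions with boundedly many rows under every partition to commutative monoids. The next two lemmas are a variant of this, which we prove directly. Two variables of an atom are \emph{twins} if exchanging them does not change the atom. This is an equivalence relation.

\begin{lemma}\label{lemTwins}
The number of twin classes of an atom is bounded.
\end{lemma}

\begin{proof}
Suppose that an atom $g$ has a very large ordered set $W$ of variables, no two of which are twins. For $i<j$ in $W$, Lemma~\ref{lemLocal} gives a light assignment $y^{ij}$ at which exchanging $i$ and $j$ changes $g$.

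We shrink $W$ by Ramsey's theorem. First, we may assume that $y^{ij}$ has the same values $a$ at $i$ and $b$ at $j$ for all pairs. Second, we may assume that $y^{ij}$ is 0 on $W\setminus\{i,j\}$. To see this, color each triple by recording which of its members lie in the support of the assignment of the other two. In a homogeneous set of size greater than $\rho(D)+2$, none do.

Consider the matrix whose row variables are $W$. For $i\ne j$, let $e_{ij}$ be the assignment on $W$ with $a$ at $i$, $b$ at $j$ and 0 elsewhere. The rows $e_{ij}$ and $e_{ji}$ differ. By Lemma~\ref{lemRows} and Ramsey's theorem, there is $W'\subseteq W$ of size $2R+2$ on which all rows $e_{ij}$ with $i<j$ coincide, as do all those with $i>j$. So for a suitable column $y$, the entry $g(e_{ij},y)$ tells whether $i<j$.

Now take every second variable of $W'$ as a row variable, and all other variables of $g$ as column variables. Placing $a$ at one row variable and 0 at the others gives $R+1$ distinct rows. This contradicts Lemma~\ref{lemRows}.
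\end{proof}

\begin{lemma}\label{lemPeriod}
There are $t$ and $N_0\ge qt$ with the following property. An atom depends on a twin class of size at least $N_0$ only through the numbers of occurrences, modulo $t$, of the nonzero values in that class.
\end{lemma}

\begin{proof}
Let $N=N(D,R)$, $t=N!$ and $N_0=\max\{qt,N+\rho(D)\}$. Let $C$ be a twin class of $g$ of size at least $N_0$, and take $W\subseteq C$ of size $N$. By Lemma~\ref{lemRows}, fixing the variables outside $W$ yields at most $R$ distinct atoms on $W$. Apply Lemma~\ref{lemLine} to them with $o=0$, obtaining $I\subseteq W$.

For $a\in D$, let $g_a$ be $g$ with all variables of $I$ set to $a$. Then $g_a$ and $g_0$ agree whenever $W\setminus I$ is set to 0. If they were distinct, they would differ at a light assignment. Both are symmetric in $C\setminus I$, and $|C|\ge N+\rho(D)$, so we could rearrange this assignment to be 0 on $W\setminus I$. Hence $g_a=g_0$.

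By symmetry, any $t$ equal values in $C$ may be replaced by $t$ other equal values without changing $g$. Such moves and permutations connect any two assignments of $C$ whose occurrence numbers agree modulo $t$.
\end{proof}

For an atom $g$, let $C_1,\dots,C_h$ be its twin classes of size at least $N_0$, and let $J$ be the set of remaining variables. Let $z\in Z=(\ZZ_t^{D\setminus\{0\}})^h$ record the occurrence numbers in $C_1,\dots,C_h$. Every element of $Z$ is attained, since $N_0\ge qt$. So $g=\Theta(x_J,z)$ for a unique function $\Theta$. Both $h$ and $|J|$ are bounded, and thus only finitely many $\Theta$ occur. Expanding $\Theta$ in the characters of $Z$ gives
\begin{equation}\label{eqexp}
g(x)=\sum_{(\xi_1,\dots,\xi_h)}a_{\xi_1,\dots,\xi_h}(x_J)\prod_{l=1}^h\prod_{i\in C_l}\xi_l(x_i).
\end{equation}
Here each $\xi_l$ ranges over the maps from $D$ to the $t$th roots of unity with $\xi_l(0)=1$.

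Call such a map $\xi$ \emph{frequent} if, as $g$ ranges over $\FF$, it occurs as $\xi_l$ in nonzero terms of (\ref{eqexp}) with $|C_l|$ arbitrarily large. There are finitely many maps. So there is $N_1$ such that only frequent maps occur in nonzero terms on classes of size at least $N_1$.

\begin{lemma}\label{lemFrequent}
Every frequent map is 1-repeatable, and each of its powers is either identically 1 or has mean 0.
\end{lemma}

\begin{proof}
Let $\xi$ be frequent. We can choose the same $\Theta$, the same $l$, the same character $\chi=(\xi_1,\dots,\xi_h)$ with $\xi_l=\xi$, and the same $x_J$ with $a_\chi(x_J)\ne0$ for atoms with arbitrarily large $|C_l|$. Put $\theta=\Theta(x_J,\cdot)$, so that $\widehat\theta(\chi)\ne0$. Let $\psi(x)\in Z$ be the contribution of one variable of $C_l$ with value $x$.

Given $d$, take such an atom with $|C_l|\ge d+qt$. Leave $d$ variables of $C_l$ free. The other variables of $C_1,\dots,C_h$ can be fixed so as to contribute any given element of $Z$. Hence Lemma~\ref{lemBox}(1) shows that $\xi=\chi\circ\psi$ is 1-repeatable. The second claim follows from Lemma~\ref{lemBias} and $\xi(0)=1$.
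\end{proof}

\begin{proof}[Proof of Theorem~\ref{thOne}]
Suppose that $\FF$ has no 1-guard. A nonzero term of (\ref{eqexp}) has mean $\E(a_{\xi_1,\dots,\xi_h})\prod_l\E(\xi_l)^{|C_l|}$. If $|C_l|\ge N_1$, the $l$th factor is 0 or 1 by Lemma~\ref{lemFrequent}. So $\E(g)$ takes only finitely many values, contrary to assumption. Hence $\FF$ has a 1-guard, and Lemma~\ref{lemHard} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thMain}]
If $\FF$ is affine, then (1) holds by Theorem~\ref{thLin} and the first paragraph of its proof. If $\FF$ has an $r$-guard of mean $\beta$, then the problem is $\NP$-hard for $k=1$ by Lemma~\ref{lemHard}. In this case the positive numbers $C\beta^d$ tend to 0 and are integer combinations of 1 and clause probabilities. So these rational probabilities have no common denominator. They form an infinite set, and $\FF$ is not affine.

It remains to show that a language without an $r$-guard is affine. Such a language has no 1-guard, so the preceding lemmas apply. Let $\Xi$ be the finite group generated by the frequent maps under pointwise multiplication. Call a subgroup of $\Xi$ \emph{balanced} if all its nonidentity elements have mean 0. The elements of a balanced subgroup are orthogonal functions on $D$, so there are at most $q$ of them. We claim that $\Xi$ is balanced.

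\Step{Case 1:} $r>\log_2q$. Suppose that $\Xi$ is not balanced. Choose frequent maps $\xi_1,\xi_2,\dots$, each outside the group generated by its predecessors, and stop as soon as $\langle\xi_1,\dots,\xi_j\rangle$ is not balanced. The previous group is balanced, so $2^{j-1}\le q$, and hence $j\le r$. Some product of powers of $\xi_1,\dots,\xi_j$ is nonconstant and has nonzero mean. It is $r$-repeatable by Lemma~\ref{lemFrequent}. Lemma~\ref{lemBias} gives an $r$-guard, a contradiction.

\Step{Case 2:} $q\le3$. By Lemma~\ref{lemFrequent}, a frequent map $\xi\ne1$ is equidistributed on the roots of unity of its order. Since $q$ is prime, $\xi$ is a bijection onto the $q$th roots of unity with $\xi(0)=1$. For $q\le3$ such a bijection is unique up to complex conjugation. So $\Xi$ is trivial or equals $\langle\xi\rangle$, and it is balanced.

\medskip
Let $A$ be the character group of $\Xi$, and define $\pi:D\to A$ by $\pi(x)(\xi)=\xi(x)$. Since $\Xi$ is balanced, all nontrivial Fourier coefficients of the distribution of $\pi(x)$ vanish. So every fiber of $\pi$ has $q/|A|$ elements. We may therefore identify $D$ with the abelian group $A\times\ZZ_{q/|A|}$ in such a way that $\pi$ is the first projection. Every frequent map is now a character of $D$.

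By (\ref{eqexp}), each atom is a function of boundedly many characters of $D^n$, together with the boundedly many variables that lie in $J$ or in classes of size less than $N_1$. Each such variable is determined by at most $q$ characters. Thus $\FF$ is affine.
\end{proof}

\section{Discussions}\label{secd}

Theorem~\ref{thMain} leaves open the range $|D|\ge4$, $r\le\log_2|D|$. There, affine languages are still tractable, and languages with infinitely many atom probabilities are still hard. Two examples show that the remaining languages can behave in either way.

First, a language that is not affine can be tractable for short clauses. Let $D$ contain two copies of each vector of even weight in $\ZZ_2^{r+1}$ and one copy of each vector of odd weight, so $|D|=3\cdot2^r$. An atom selects one of the $r+1$ coordinates and is a linear equation in that coordinate of its variables. Any $r$ coordinates of a random element of $D$ are uniformly distributed. So a list of $r$-clauses has the same maximum and the same average as over $\ZZ_2^{r+1}$, and $\SATAA{r}(\FF)$ is FPT. However, the parity of all $r+1$ coordinates, written as $\pm1$, is $(r+1)$-repeatable and has mean $1/3$. By Lemmas~\ref{lemHard} and~\ref{lemBias}, one more literal makes the problem $\NP$-hard for $k=1$, and $\FF$ is not affine. Thus Theorem~\ref{thMain} fails under the weaker hypothesis $r>\log_2|D|-2$.

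Second, for $r=1$ a finite set of probabilities does not imply tractability. Write $x\in\{0,1,2,3\}$ as $a+2b$ with bits $a,b$. Let $\FF$ consist of the linear equations modulo 4 in the variables and the linear equations modulo 2 in their bits. Each kind is tractable alone, and all probabilities lie in $\{0,\frac14,\frac12,1\}$. For $d$ divisible by 8, let $P=a_1\cdots a_d$ and
\[
h=2^{3d/4}(-1)^{b_1+\dots+b_d}P=\pm(1+i)^{d/2}\prod_{j=1}^d\bigl((-1)^{b_j}-i^{x_j}\bigr).
\]
In each term of the expanded product, one of the two kinds of factor occurs at most $d/2$ times. Convert those factors to the other kind using
\[
(1+i)i^x=(-1)^b\bigl(i+(-1)^a\bigr),\qquad(1+i)(-1)^b=i^x\bigl(1+i(-1)^a\bigr).
\]
This writes $h$ as a $\ZZ[i]$-combination of characters of $\ZZ_4^d$ and characters of $\ZZ_2^{2d}$.

Now let $v$ count the falsified clauses of a 3-CNF formula with $M$ clauses, evaluated on the bits $a$ of new variables. Since $(-1)^a$ is a character of both groups,
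\[
F=h\bigl(2^{d/4}+8(1-v)\bigr)-2^dP
\]
is an integer combination of atoms, of total weight $2^{O(d)}M$. Take $d=O(\log M)$ with $2^{d/4}\ge8M$. Then $\E(F)=-1$. Also $\max F\ge8$ if the formula is satisfiable, and $F\le0$ otherwise. So $\SATAA{1}(\FF)$ is $\NP$-hard for $k=2$. A classification for short clauses will have to decide which unions of affine languages are tractable.

Finally, the function of $k$ in Theorem~\ref{thLin} is of tower type, because of the iteration in Lemma~\ref{lemCluster}. We do not know whether linear equations over $\ZZ_4$ admit a single-exponential algorithm or a polynomial kernel.

\end{document}
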